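# The minimax excess MAPE for every distribution of the target

Claude

*Autonomous unpublished manuscript*

**Résumé.** À VC-dimension égale, combien coûte le passage de l'erreur absolue à l'erreur relative ? Pour toute loi de la cible, nous déterminons l'excès de risque minimax en MAPE à des constantes universelles près, sans borner ni la cible ni les modèles.

**Mots-clés.** MAPE, risque minimax, pseudo-dimension

**Abstract.** At equal VC-dimension, what does it cost to replace the absolute error by the relative error? For every law of the target $Y$, every dimension $V$ and every sample size $N\ge V$, we determine the minimax excess mean absolute percentage error (MAPE) up to universal constants. Neither the target nor the models need be bounded. The answer is obtained by pairing the values of $Y$ closest to zero with those farthest from its weighted median. If $|Y|$ has tail exponents $\alpha>0$ at infinity and $\beta>1$ at zero, the rate is $\sqrt{V/N}$ exactly when $1/\alpha+2/\beta<1$. Beyond this boundary its exponent is $\frac{\alpha}{\alpha+1}\cdot\frac{\beta-1}{\beta}$. The general formula also covers other weighted absolute errors.

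## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\mathbb R$. We consider losses and risks of the form
$$l(p,y)=w(y)\,|p-y|,\qquad L(g)=\mathbb E\,l(g(X),Y).$$
The weight $w=1$ gives the mean absolute error (MAE), and $w(y)=1/|y|$ gives the MAPE. For the latter we keep the conventions of [1]: $l(0,0)=1$, and $l(p,0)=\infty$ for $p\ne0$.

De Myttenaere, Le Grand and Rossi [1] treat the MAPE as a weighted MAE and observe that the weights do not increase the VC-dimension. They prove that empirical risk minimization is consistent when $|Y|\ge\lambda>0$, provided that the dimension $V_N$ and the uniform bound $B_N$ of the models satisfy $V_NB_N^2\log B_N/N\to0$.

The weights depend only on $Y$ and add no dimension. Their cost should therefore be readable from the law $Q$ of $Y$, and we ask for that cost, law by law. Define
$$R_N(Q,V)=\sup_{\mathcal X,\,G}\ \inf_{\hat g}\ \sup_{P:\ Y\sim Q}\Big(\mathbb E L(\hat g)-\inf_{g\in G}L(g)\Big).$$
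Here $G$ ranges over classes of measurable functions of pseudo-dimension at most $V$. This means that the indicators $\mathbb I_{g(x)>r}$ shatter at most $V$ pairs $(x,r)$. We take $G$ countable, for measurability, and consider only laws $P$ with $\inf_GL<\infty$. The rule $\hat g$ uses $N$ independent observations. It may be randomized, may depend on $G$ and $Q$, and need not return an element of $G$.

## 2 Practical computation

In this section we assume that $w(Y)>0$ and
$$\mathbb E\big[w(Y)(1+|Y|)\big]<\infty.\tag{1}$$
For the MAPE, (1) means $\mathbb E(1/|Y|)<\infty$.

Let $\nu(dy)=w(y)Q(dy)$ and $M=\nu(\mathbb R)$. Let $y_0$ be a median of $\nu$, that is, a best constant prediction (see [3]). For $0<u<M$, put
$$a(u)=\sup\{r:\nu(1/w<r)\le u\},\qquad D(u)=\inf\{r\ge0:\nu(|y-y_0|>r)\le u\}.$$
For the MAPE, $a$ lists the values of $|y|$ in increasing order and $D$ lists the values of $|y-y_0|$ in decreasing order, both according to $\nu$. The rate will be
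$$\rho(\epsilon)=\sup\Big\{\int_0^M\delta D\,du:\ 0\le\delta\le1,\ \int_0^M\delta^2a\,du\le\epsilon\Big\}.\tag{2}$$
Rescaling $\delta$ shows that $\rho(c\epsilon)\le\sqrt c\,\rho(\epsilon)$ for $c\ge1$.

To evaluate $\rho$, define for a finite random variable $F\ge0$
$$\|F\|_\epsilon=\sup\{\mathbb E\,\delta F:\ 0\le\delta\le1,\ \mathbb E\delta^2\le\epsilon\}.$$
This is the classical $K$-functional between $L_1$ and $L_2$ [4]:
$$\|F\|_\epsilon=\min\Big\{\mathbb EF_1+\sqrt{\epsilon\,\mathbb EF_2^2}:\ F=F_1+F_2,\ F_1,F_2\ge0\Big\}.\tag{3}$$
Indeed, "$\le$" follows from Cauchy–Schwarz. If $\mathbb P(F>0)\le\epsilon$, equality holds with $F_1=F$. Otherwise, choose $c$ so that $\delta=\min(1,F/c)$ satisfies $\mathbb E\delta^2=\epsilon$, and take $F_2=\min(F,c)$.

Since $\int_0^Ma=1$, we have $\rho(\epsilon)=\|D/a\|_\epsilon$ under the probability $a(u)\,du$. Computing the rate thus takes two sortings and one truncation.

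The estimator that attains this rate has two stages. From three quarters of the data we learn functions $s_t:\mathcal X\to[0,1]$, one for each threshold $t\in\mathbb R$. We then replace each model $g$ by
$$Tg(x)=y_0+\int_{y_0}^{g(x)}s_t(x)\,dt.\tag{4}$$
This shrinks $g(x)$ towards $y_0$ by an amount that depends on $x$. On the last quarter of the data, we minimize the weighted absolute error over $\{Tg:g\in G\}$. We make no claim of computational efficiency.

## 3 Theoretical considerations

Throughout, $C$ denotes a universal constant whose value may change from line to line.

**Theorem 1.** *Let $1\le V\le N$.*

*(a) For every weight $w$ and every law $Q$ satisfying (1),*
$$\tfrac1{64}\,\rho(V/N)\le R_N(Q,V)\le C\rho(V/N).$$

*(b) For the MAPE, if $\mathbb E(1/|Y|)=\infty$, then $R_N(Q,V)=\mathbb P(Y\ne0)$.*

The theorem is unchanged if $V$ bounds the dimension used in [1], which is the VC-dimension of the indicators $(x,y,t)\mapsto\mathbb I_{t\le l(g(x),y)}$ for the MAPE. That dimension is at least the pseudo-dimension: given finitely many values $g(x_j)$, the map $l(\cdot,y)$ is increasing on them when $y$ is sufficiently negative. Moreover, the classes used in our lower bounds have dimension at most $V$ in both senses.

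The closest earlier results are the sufficient conditions of [1] and of its journal version [2]. The latter also shows that a nonzero constant has finite MAPE exactly when $1/|Y|$ is integrable. General bounds for unbounded losses [5] assume moments of the loss uniformly over the class. The heavy-tailed $\ell_1$ bounds of [6] assume a bounded parameter set and moments of $X$. We have no such assumptions.

For linear least squares, estimators that leave the class can dispense with assumptions on $X$, given bounded conditional moments of $Y$ [7, 8]. For $w=1$ and $Y$ Bernoulli with parameter $q\le1/2$, (2) equals $\min(q,\sqrt{q\epsilon})$. Even this special case is a bound without logarithms of the kind obtained only recently for classification in [9]. Our proof does not use [9]. To our knowledge, (a) is new for the MAE as well.

The upper bound is proved in two steps. We first learn a small region outside which no set of a VC class contains many more positive examples than a prescribed fraction of its mass. We then apply this at every threshold, which gives the class $\{Tg\}$ an envelope of size $\rho$. The lower bounds and the consequences for consistency follow.

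### 3.1 Localization

**Lemma 2.** *Let $\mathcal A$ be a countable class of sets of VC-dimension at most $V$. Let $n\ge V$ and $\epsilon=V/n$. Fix $p_k\ge\epsilon$ and $\theta_k\in(0,1]$ for $1\le k\le K$. Let $Z=(X,b_1,\dots,b_K)$, with $b_k\in\{0,1\}$ and $\mathbb Eb_k\le p_k$.*

*From $3n$ independent copies of $Z$, and without knowing its law, one can construct $\hat s:\mathcal X\to[0,1]$ such that*
$$\mathbb E\,\hat s(X)\le C\sum_kp_k/\theta_k\tag{5}$$
*and, for every $A\in\mathcal A$ and every $k$,*
$$\mathbb E\big[(b_k-\theta_k)\,\mathbb I_A(X)\,(1-\hat s(X))\big]\le C\epsilon\log(2p_k/\epsilon).\tag{6}$$
*The expectations are over the sample and an independent copy $Z$.*

It is essential that (6) contains $\log(2p_k/\epsilon)$ and not $\log(1/\epsilon)$. The construction uses sleeping experts [10], the multiplicative update of [11], and a leave-one-out use of the test point as in [12]. Our experts are indexed only by their traces on the positive examples. Their other values are chosen again at each round by a concave minimization.

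**Proof.** *Experts.* Set aside $n$ observations as a first block. Call two sets $k$-equivalent if they agree on the points of this block that have $b_k=1$. Let $\mathcal C_k$ be the set of equivalence classes, and let $\Lambda_k=\log(1+|\mathcal C_k|)$. By Sauer's lemma, $\mathcal A$ has at most $(e(1+r/V))^V$ traces on $r$ points. Jensen's inequality gives
$$\mathbb E\Lambda_k\le CV\log(2p_k/\epsilon)\le Cnp_k.\tag{7}$$

*Rounds.* Denote the other observations by $Z_1,\dots,Z_{2n}$. We maintain weights $\omega_{k,0}$ and $\omega_{k,c}$, for $c\in\mathcal C_k$, all initially equal to 1.

At round $i=1,\dots,n$, choose representatives $A^i_{k,c}\in c$, jointly for all $(k,c)$, so as to minimize
$$\sum_{j=i}^{2n}\log(1+h(X_j)),\qquad\text{where}\quad h=\sum_kh_k,\quad h_k=\sum_{c\in\mathcal C_k}\frac{\omega_{k,c}}{\omega_{k,0}}\,\mathbb I_{A^i_{k,c}}.$$
The objective takes finitely many values, and we break ties by a fixed enumeration. Put $s^i_k=h_k/(1+h)$ and $s^i=\sum_ks^i_k$, so that $1-s^i=1/(1+h)$.

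Replacing one representative $A^i_{k,c}$ by another $A\in c$ cannot decrease the objective. Since the logarithm lies below its tangents, this implies
$$\sum_{j=i}^{2n}\mathbb I_{A^i_{k,c}}(X_j)(1-s^i(X_j))\le\sum_{j=i}^{2n}\mathbb I_A(X_j)(1-s^i(X_j))\qquad(A\in c).\tag{8}$$

To end the round, let $z_k=b_{k,i}/2-\theta_k/6$ and update
$$\omega_{k,c}\leftarrow\omega_{k,c}\big(1+z_k\mathbb I_{A^i_{k,c}}(X_i)(1-s^i(X_i))\big),\qquad\omega_{k,0}\leftarrow\omega_{k,0}\big(1-z_ks^i_k(X_i)\big).$$
The weights remain positive. Before the update, $\sum_c\omega_{k,c}\mathbb I_{A^i_{k,c}}(1-s^i)=\omega_{k,0}s_k^i$. The sum $\omega_{k,0}+\sum_c\omega_{k,c}$ is therefore conserved, and the logarithm of each of these weights is always at most $\Lambda_k$.

For $|z|\le1/2$ and $0\le r\le1$, we have $\log(1+zr)\ge r(z-|z|/2)$. We also have
$$z_k-\frac{|z_k|}2\ge\frac{b_{k,i}-\theta_k}4,\qquad-z_k-\frac{|z_k|}2\ge\frac{\theta_k-9b_{k,i}}{12}.$$
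Summing over the rounds gives
$$\sum_{i=1}^n(b_{k,i}-\theta_k)\,\mathbb I_{A^i_{k,c}}(X_i)(1-s^i(X_i))\le4\Lambda_k,\tag{9}$$
$$\theta_k\sum_{i=1}^ns^i_k(X_i)\le9\sum_{i=1}^nb_{k,i}+12\Lambda_k.\tag{10}$$

*Output.* The choices at round $i$ depend only on the first block, on $Z_1,\dots,Z_{i-1}$, and on the unordered list $X_i,\dots,X_{2n}$. In particular they do not use the labels of $Z_i$. Let $s^{i,x}$ be the function $s^i$ obtained by rerunning the procedure with $X_i$ replaced by $x$, and set
$$\hat s(x)=\frac1n\sum_{i=1}^ns^{i,x}(x).$$
The pair $(Z,s^{i,X}(X))$ has the same law as $(Z_i,s^i(X_i))$. Hence (5) follows from (7) and (10).

*Comparison with a fixed set.* Fix $A$ and $k$, and let $c$ be the class of $A$. Put
$$\Gamma=\max_{A'\in c}\#\{j\le2n:\ b_{k,j}=1,\ X_j\in A\setminus A'\}.$$
Permuting $Z_i,\dots,Z_{2n}$ does not change the choices at round $i$. In expectation, evaluation at $Z_i$ may therefore be replaced by the average over these observations, of which there are at least $n$. This gives
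$$\mathbb E\big[\mathbb I_{A^i_{k,c}}(X_i)(1-s^i(X_i))\big]\le\mathbb E\big[\mathbb I_A(X_i)(1-s^i(X_i))\big]$$
by (8), and also
$$\mathbb E\big[b_{k,i}\,\mathbb I_{A\setminus A^i_{k,c}}(X_i)\big]\le\mathbb E\Gamma/n.$$
Together with (9), these bound the left side of (6) by $(4\mathbb E\Lambda_k+\mathbb E\Gamma)/n$.

We bound $\Gamma$ by the usual double sampling argument. Condition on the $3n$ observations and draw the first block among them at random. Suppose that $n'$ of them have $b_k=1$. The sets $A\setminus A'$, for $A'\in\mathcal A$, have at most $\Pi=(e(1+n'/V))^V$ traces on these $n'$ observations. If $A'\in c$, the trace avoids the first block. A given trace of size $r$ avoids it with probability at most $(2/3)^r$.

Conditionally, $\Gamma$ thus exceeds $r$ with probability at most $\Pi(2/3)^r$, so its mean is at most $(1+\log\Pi)/\log(3/2)$. Since $\mathbb En'\le3np_k$, Jensen's inequality gives $\mathbb E\Gamma\le CV\log(2p_k/\epsilon)$. ∎

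### 3.2 VC-dimension and the upper bound

We prove a stronger statement than the upper bound of Theorem 1(a). The weight may be any positive variable $W$ observed in the training sample, and the rule needs only bounds on the tails.

**Proposition 3.** *Fix $y_0\in\mathbb R$ and $M<\infty$. On $(0,M)$, fix a positive, nondecreasing, right-continuous function $a$ and a nonnegative, nonincreasing function $D$. Define $\rho$ by (2). Let $G$ have pseudo-dimension at most $V\le N$.*

*There is a rule, depending only on these data, with the following property. For every law of $(X,Y,W)$ such that, for $0<u<M$,*
$$\mathbb EW\le M,\qquad\mathbb E\big[W\mathbb I_{1/W<a(u)}\big]\le u,\qquad\mathbb E\big[W\mathbb I_{|Y-y_0|>D(u)}\big]\le u,\tag{11}$$
*the risk $L(g)=\mathbb E\,W|g(X)-Y|$ satisfies*
$$\mathbb EL(\hat g)\le\inf_GL+C\rho(V/N).$$

**Proof.** Let $M'=\mathbb EW$. Under the measure $W\,d\mathbb P$, (11) says that the increasing rearrangement of $1/W$ is at least $a$, and that the decreasing rearrangement of $|Y-y_0|$ is at most $D$. Hence $\int_0^{M'}a\le1$ and $L(y_0)\le\int_0^{M'}D$.

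Taking $\delta$ constant on $(0,M')$ gives $\rho(V/N)\ge\sqrt{V/N}\,L(y_0)$. The constant prediction $y_0$ therefore suffices if $N<4V$ or $\rho(V/N)=0$. We may assume that $N\ge4V$ and $0<\rho(V/N)<\infty$, so that $L(y_0)<\infty$. Put $n=\lfloor N/4\rfloor$ and $\epsilon=V/n\le8V/N$.

*Thresholds.* As in [13], we decompose the absolute error over thresholds. Let $I_t(p)=1$ if $t$ lies strictly between $y_0$ and $p$, and let $I_t(p)=0$ otherwise. Then
$$|p-y|=\int_{\mathbb R}|I_t(p)-I_t(y)|\,dt.$$
For each $t$, the sets $\{x:I_t(g(x))=1\}$, $g\in G$, form a class $\mathcal A_t$ of VC-dimension at most $V$.

Let $m(t)$ be the length of $\{u:D(u)>|t-y_0|\}$. By (11), $\mathbb E[WI_t(Y)]\le m(t)$. For every function $\delta\ge0$, Fubini's theorem gives
$$\int_{\mathbb R}\int_0^{m(t)}\delta(u)\,du\,dt=2\int_0^M\delta D.\tag{12}$$

*Levels of weight.* Let $u_0=\inf\{u:ua(u)\ge\epsilon\}$, with $u_0=M$ if this set is empty. Then $u_0>0$ and $\int_0^{u_0}a\le\epsilon$. If $u_0<M$, right-continuity gives $u_0a(u_0)\ge\epsilon$.

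Put $u_k=2^ku_0$. For those $k\ge1$ such that $u_{k-1}<M$, define
$$w_k=\frac1{a(u_{k-1})},\qquad\tau_k=\frac{u_k}{\epsilon w_k}\ge2^k,$$
and, summing over the same $k$, let
$$\delta_0=\mathbb I_{(0,u_0)}+\sum_k\frac{\log(2\tau_k)}{\tau_k}\,\mathbb I_{(u_k/4,\,u_k/2]}.$$
The intervals in the sum are disjoint, and $a\le1/w_k$ on the $k$-th one. Therefore $\delta_0\le2$ and
$$\int\delta_0^2a\le2\epsilon+\frac\epsilon2\sum_k\frac{\log^2(2\tau_k)}{\tau_k}\le C\epsilon.$$
By (2), it follows that
$$\int\delta_0D\le C\rho(\epsilon).\tag{13}$$

*The functions $s_t$.* From the first $3n$ observations we construct $s_t$ such that
$$\mathbb E[Ws_t(X)]\le Cm(t),\tag{14}$$
$$\mathbb E\big[W(2I_t(Y)-1)\,\mathbb I_A(X)(1-s_t(X))\big]\le C\int_0^{m(t)}\delta_0\qquad(A\in\mathcal A_t).\tag{15}$$
If $m(t)\le u_0$, take $s_t=0$. The left side of (15) is then at most $m(t)$, as required.

Otherwise, let $K\ge1$ satisfy $u_{K-1}<m(t)\le u_K$. Put $E_k=(w_{k+1},w_k]$ for $k<K$, and $E_K=(0,w_K]$. We remove the weights by rejection sampling [14]. Attach to each observation an independent variable $\zeta$, uniform on $(0,1)$. Let $\tilde X=X$ if $\zeta w_K\le W$. Otherwise let $\tilde X$ be an extra point that belongs to no set of $\mathcal A_t$. Set
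$$b_k=I_t(Y)\,\mathbb I_{W\in E_k}\,\mathbb I_{\zeta w_k\le W},\qquad p_k=\frac{u_k}{w_k}=\epsilon\tau_k,\qquad\theta_k=\frac{2^{(k-K)/2}}8\,\frac{w_K}{w_k}.$$
Then $b_k=1$ implies $\tilde X=X$, and
$$\mathbb E[w_kb_k\mid X,Y,W]=WI_t(Y)\,\mathbb I_{W\in E_k}.$$
Thus $\mathbb Eb_k\le p_k$. For $k<K$ this follows from (11), and for $k=K$ from $m(t)\le u_K$.

Let $s_t$ be the function that Lemma 2 gives for $(\tilde X,b_1,\dots,b_K)$. All selections use a fixed enumeration of $G$, so $s_t(x)$ is jointly measurable in $t$, $x$ and the data.

By (11) and (5),
$$\mathbb E[Ws_t(X)]\le\mathbb E[W\mathbb I_{W>w_K}]+w_K\,\mathbb Es_t(\tilde X)\le u_{K-1}+C\sum_{k\le K}2^{(K-k)/2}u_k\le Cu_K.$$
This proves (14).

Next multiply (6) by $2w_k$ and sum over $k$. We have $2\sum_k\theta_kw_k\le w_K$ and $w_K\mathbb P(\zeta w_K\le W\mid X,Y,W)\le W$. The weights outside all the $E_k$ satisfy $\mathbb E[W\mathbb I_{W>w_1}]\le u_0$. The left side of (15) is therefore at most
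$$2u_0+C\sum_{k\le K}u_k\frac{\log(2\tau_k)}{\tau_k}\le C\int_0^{u_{K-1}}\delta_0.$$
This proves (15).

*Shrinking costs little.* Define $Tg$ by (4), so that
$$Tg(x)-y_0=\int\operatorname{sgn}(t-y_0)\,s_t(x)\,I_t(g(x))\,dt.$$
The triangle inequality gives $|Tg(x)-y|\le\int|s_t(x)I_t(g(x))-I_t(y)|\,dt$. Hence
$$|Tg(x)-y|-|g(x)-y|\le\int(2I_t(y)-1)\,I_t(g(x))\,(1-s_t(x))\,dt.$$
If $L(g)<\infty$, then $\mathbb E\,W|g(X)-y_0|<\infty$, so Fubini's theorem applies. By (15), (12) and (13),
$$\mathbb EL(Tg)\le L(g)+C\rho(\epsilon).\tag{16}$$

*The envelope is small.* Put $U(x)=\int s_t(x)\,dt$, so that $|Tg-y_0|\le U$ for all $g$. Consider $F=WU(X)$ on the joint probability space of the first-stage data and an independent $(X,Y,W)$.

Let $\delta$ be a variable on this space with $0\le\delta\le1$ and $\mathbb E\delta^2\le\epsilon$. Let $\delta^*$ be its decreasing rearrangement under $W\,d\mathbb P$, extended by zero. We use the Hardy–Littlewood inequalities [4]: the integral of a product of nonnegative functions lies between those of the oppositely ordered and the similarly ordered rearrangements. They give
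$$\int(\delta^*)^2a\le\mathbb E\big[W\delta^2\cdot(1/W)\big]\le\epsilon.$$
Using $0\le s_t\le1$ and (14), they also give
$$\mathbb E[W\delta s_t(X)]\le\int_0^{Cm(t)}\delta^*\le C\int_0^{m(t)}\delta^*.$$
Integrating in $t$ and using (12), we obtain $\|F\|_\epsilon\le C\rho(\epsilon)$. In particular $F$ is integrable. By (3), $F=F_1+F_2$ with $F_1,F_2\ge0$ and
$$\mathbb EF_1+\sqrt{\epsilon\,\mathbb EF_2^2}\le C\rho(\epsilon).\tag{17}$$

*Empirical minimization.* Let $\hat g$ minimize the empirical risk over $\{Tg:g\in G\}$ on $n$ fresh observations, to within $\rho(\epsilon)$. Condition on the first-stage data, and write $\mathbb E'$ for the conditional expectation.

Let $\psi_g=(Tg-y_0)/U\in[-1,1]$, with $\psi_g=0$ where $U=0$. The difference between the losses of $Tg$ and of $y_0$ is a 1-Lipschitz function of $F\psi_g(X)$ that vanishes at zero. Symmetrization and the contraction principle [15, Theorem 4.12] each cost a factor 2. With independent random signs $\sigma_i$, we get
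$$\mathbb E'L(\hat g)-\inf_{g\in G}L(Tg)\le\rho(\epsilon)+\frac8n\,\mathbb E'\sup_g\Big|\sum_{i=1}^n\sigma_i\,(F\psi_g)(X_i,Y_i,W_i)\Big|.$$

The part $F_1\psi_g$ contributes at most $8\mathbb E'F_1$. At each point, $F_2\psi_g$ is a nondecreasing function of $g(x)$. These functions therefore form a class of pseudo-dimension at most $V$ with envelope $F_2$. For any such class and any points $z_i$, the uniform entropy bound and chaining [16, Theorem 2.6.7 and Corollary 2.2.8] give
$$\mathbb E_\sigma\sup_f\Big|\sum_i\sigma_if(z_i)\Big|\le C\Big(V\sum_iF_2(z_i)^2\Big)^{1/2}.$$
So this part contributes at most $C\sqrt{\epsilon\,\mathbb E'F_2^2}$.

Taking expectations, and applying Jensen's inequality, (16) and (17), completes the proof. ∎

### 3.3 Lower bounds

**Proof of the lower bound in Theorem 1(a).** Let $\epsilon=V/N$, and let $\delta$ be admissible in (2). We must build a hard problem without changing the law of $Y$.

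*Pairing the targets.* By gluing couplings, take a measure space of mass $M$ carrying variables $u,y,y',y''$ such that:

- $u$ is distributed as Lebesgue measure on $(0,M)$, and each of $y,y',y''$ as $\nu$;
- $1/w(y)=a(u)$ and $|y'-y_0|=D(u)$;
- $y$ and $y''$ are opposite quantiles of $\nu$, so that $y_0$ lies between them.

Then $D(u)\le|y-y'|+|y-y''|$. For one of the two pairs, the integral of $\delta$ times the distance is thus at least $\frac12\int\delta D$. Let $\pi_1$ be the distribution of that pair, and let $\delta_1$ be the conditional mean of $\delta$ given the pair. By Jensen's inequality, $\int\delta_1^2/w(y)\,d\pi_1\le\epsilon$.

Let $\pi$ be the average of $\pi_1$ and its transpose, and let $\eta=\frac12\delta_1\,d\pi_1/d\pi\in[0,1]$. The measure $\pi$ is symmetric, both its marginals are $\nu$, and
$$\Delta:=\int\eta(y,y')\,|y-y'|\,d\pi\ge\frac14\int\delta D,\qquad\int\frac{\eta(y,y')^2}{w(y)}\,d\pi\le\frac\epsilon2.\tag{18}$$

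*The family of laws.* For $\sigma\in\{\pm1\}^V$, define $P_\sigma$ as follows. Draw $(Y,Y')$ from $\pi(dy,dy')/w(y)$, so that $Y\sim Q$. Draw $J$ independently and uniformly in $\{1,\dots,V\}$. Draw a sign $S$ with conditional mean $\sigma_J\,\eta(Y,Y')\operatorname{sgn}(Y-Y')$. Set
$$X=(\min(Y,Y'),\ \max(Y,Y'),\ J,\ S).$$
Let $g_\sigma(p,q,j,s)$ equal $q$ if $s=\sigma_j$, and $p$ otherwise. The class of the $g_\sigma$ has $2^V$ elements, so its dimension is at most $V$.

We may assume that predictions lie in $[p,q]$, since projecting onto this interval reduces the loss. At $(p,q,j,s)$ with $p<q$, the values $Y=q$ and $Y=p$ have respective weighted masses
$$\frac{1+s\sigma_j\eta(q,p)}{2V}\,\pi(dp,dq)\qquad\text{and}\qquad\frac{1-s\sigma_j\eta(p,q)}{2V}\,\pi(dp,dq).$$
Under $P_\sigma$ we therefore have $L(g)-L(g_\sigma)=\sum_je_j(g,\sigma_j)$, where
$$e_j(g,\sigma_j)=\frac1{2V}\sum_{s=\pm1}\int_{p<q}\big(\eta(p,q)+\eta(q,p)\big)\,|g-g_\sigma|(p,q,j,s)\,d\pi.$$
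Moreover, $e_j(g,1)+e_j(g,-1)=\Delta/V$.

*Assouad's argument* (see [17]). Suppose that $\sigma$ and $\sigma'$ differ in one coordinate. By (18), the Hellinger affinity of $P_\sigma$ and $P_{\sigma'}$ is at least
$$1-\frac{\mathbb E\,\eta(Y,Y')^2}V\ge1-\frac1{2N}.$$
The affinity of their $N$-fold products is thus at least $1/2$. By Le Cam's inequality, $\int\min(dP_\sigma^N,dP_{\sigma'}^N)$ is at least half the square of this affinity, hence at least $1/8$.

Averaged over $\sigma$, the excess risk of any rule is consequently at least
$$V\cdot\frac12\cdot\frac\Delta V\cdot\frac18\ge\frac1{64}\int\delta D.$$
It remains to take the supremum over $\delta$. ∎

**Proof of Theorem 1(b).** We have $L(0)=1$, and $L(g)\ge\mathbb P(Y=0)$ for every $g$. This gives the upper bound.

For the lower bound, take $\mathcal X=\mathbb R\times\{1,\dots,r\}$ and $g_j(y,i)=y\,\mathbb I_{i\ne j}$ for $1\le j\le r$. This class has at most three restrictions to any two points, so its dimension is at most 1.

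Under $P_0$, let $X=(Y,J)$, with $J$ uniform and independent of $Y$. Let $P_j$ be the mixture that follows $P_0$ with probability $1-\gamma$, and otherwise sets $X=(Y',j)$ for an independent copy $Y'$ of $Y$.

Since $\mathbb E\,l(p,Y)=\infty$ for every $p\ne0$, finite risk under $P_j$ forces $g(\cdot,j)=0$ $Q$-almost everywhere. Consider a rule with finite expected risk under each of $P_1,\dots,P_r$. We have $P_j^N\ge(1-\gamma)^NP_0^N$ for every $j$. So, for $P_0^N$-almost every sample, the output vanishes $Q$-almost everywhere on all $r$ components, and its risk under each $P_j$ is 1.

The expected risk under $P_j$ is therefore at least $(1-\gamma)^N$, whereas $L(g_j)\le\gamma+1/r+\mathbb P(Y=0)$. Let $\gamma\to0$ and $r\to\infty$. ∎

### 3.4 Consistency and rates

We now specialize to the MAPE and assume that $Y$ is not constant.

**Corollary 4.** *The risk $R_N(Q,V_N)$ tends to zero if and only if $\mathbb E(1/|Y|)<\infty$ and $V_N/N\to0$. When $\mathbb E(1/|Y|)<\infty$, we have $R_N(Q,V)=O(\sqrt{V/N})$ if and only if $\int_0^MD^2/a<\infty$. This last condition is equivalent to*

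- *$\mathbb E|Y|<\infty$, if $|Y|$ is bounded away from zero;*
- *$\mathbb E\,Y^{-2}<\infty$, if $Y$ is bounded.*

**Proof.** If $\mathbb E(1/|Y|)=\infty$, apply Theorem 1(b). Otherwise $F=D/a$ has mean $L(y_0)\in(0,1]$. Thus $\rho(\epsilon)>0$ for all $\epsilon>0$, and $\rho(\epsilon)\to0$ as $\epsilon\to0$ by (3). Since $R_N$ is nondecreasing in $V$, the first claim follows.

By the definition of $\|F\|_\epsilon$, the ratio $\rho(\epsilon)/\sqrt\epsilon$ increases to $(\mathbb EF^2)^{1/2}=(\int D^2/a)^{1/2}$ as $\epsilon\downarrow0$. Only the behaviour near $u=0$ affects the convergence of this integral. There, $a$ stays between two positive constants in the first special case, and $D$ does so in the second. Finally, $\int D^2=\mathbb E[(Y-y_0)^2/|Y|]$ and $\int1/a=\mathbb E\,Y^{-2}$. ∎

For the MAE, the same argument gives the condition $\mathbb EY^2<\infty$. Away from zero, the relative error therefore needs one moment fewer than the absolute error. When both tails are present, they interact.

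**Corollary 5.** *Suppose that $\mathbb P(|Y|>r)\asymp r^{-\alpha}$ as $r\to\infty$ and $\mathbb P(|Y|<r)\asymp r^\beta$ as $r\to0$, with $\alpha>0$ and $\beta>1$. For $\epsilon=V/N\le1/2$, and with constants depending only on $Q$,*
$$R_N(Q,V)\asymp\begin{cases}\sqrt\epsilon&\text{if }1/\alpha+2/\beta<1,\\[2pt]\sqrt{\epsilon\log(1/\epsilon)}&\text{if }1/\alpha+2/\beta=1,\\[2pt]\epsilon^{\frac\alpha{\alpha+1}\cdot\frac{\beta-1}\beta}&\text{if }1/\alpha+2/\beta>1.\end{cases}$$

**Proof.** Summing over geometric shells gives $\nu(|y|<r)\asymp r^{\beta-1}$ near zero and $\nu(|y|>r)\asymp r^{-\alpha-1}$ near infinity. Hence $a(u)\asymp u^{1/(\beta-1)}$ and $D(u)\asymp u^{-1/(\alpha+1)}$ as $u\to0$. Under $a(u)\,du$, the variable $F=D/a$ then satisfies
$$\mathbb P(F>c)\asymp c^{-\kappa}\quad(c\to\infty),\qquad\kappa=\frac{\beta(\alpha+1)}{\alpha+\beta}>1.$$
The three cases of the statement correspond to $\kappa>2$, $\kappa=2$ and $\kappa<2$. For the optimizer $\delta=\min(1,F/c)$ of Section 2, $\mathbb E\delta^2$ is respectively of order $c^{-2}$, $c^{-2}\log c$ and $c^{-\kappa}$. In each case $\mathbb E\,\delta F\asymp c\,\mathbb E\delta^2$. Solving $\mathbb E\delta^2=\epsilon$ gives the result, since $1-1/\kappa=\frac\alpha{\alpha+1}\cdot\frac{\beta-1}\beta$. ∎

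For example, when $\alpha=2$ and $\beta=3$, both $\mathbb E|Y|$ and $\mathbb E\,Y^{-2}$ are finite, yet the rate is $(V/N)^{4/9}$. By Proposition 3 with $y_0=0$, the rates of Corollary 5 are attained by a rule that knows only power upper bounds on the two tails.

In the setting of [1], nothing needs to be known about $Q$ except $\lambda$.

**Corollary 6.** *Let $B\ge2\lambda$. Over classes bounded by $B$ and of dimension at most $V\le N$, and over all laws with $|Y|\ge\lambda$, the minimax excess MAPE is, up to universal constants,*
$$\min\Big(1,\sqrt{\frac{VB}{\lambda N}}\Big).$$

**Proof.** The zero prediction has excess risk at most 1. For the other term, keep $W=1/|Y|$ and project $Y$ onto $[-B,B]$. This changes the risks of all predictors with values in $[-B,B]$ by the same constant. Proposition 3 applies with $y_0=0$, $M=1/\lambda$, $a=\lambda$ and $D(u)=\min(B,1/u)$. Its output lies in $[-B,B]$ by (4), and
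$$\rho(\epsilon)\le\Big(\epsilon\int D^2/a\Big)^{1/2}\le\sqrt{2\epsilon B/\lambda}.$$

For the lower bound, let $Q$ give mass $\lambda/(B+\lambda)$ to $\lambda$ and the remaining mass to $B$. We may take $y_0=\lambda$. Then $a=\lambda$ and $D=B-\lambda$ on $(0,1/(B+\lambda))$, so $\rho(\epsilon)\ge\frac13\min(1,\sqrt{\epsilon B/\lambda})$. The class of the $g_\sigma$ in Section 3.3, restricted to $p,q\in\{\lambda,B\}$, is bounded by $B$. ∎

For fixed $\lambda$, the expected estimation error can thus be made to vanish uniformly exactly when $V_NB_N/N\to0$. For comparison, [1] assumes $V_NB_N^2\log B_N/N\to0$ to obtain almost sure convergence of empirical risk minimization.

Finally, two features of the estimator cannot be avoided.

*It must be allowed to leave $G$.* Fix $Q$ satisfying (1), and take $\mathcal X=\{0\}\cup(\{1,2\}\times\mathbb N)$. For $i=1,2$, let $g_i(i,r)=r$, and let $g_i=0$ elsewhere. Let $X$ be independent of $Y$ and uniform on $\{0,(i,r)\}$. With probability $2^{-N}$ the sample contains only $X=0$. For one value of $i$, a rule with values in $\{g_1,g_2\}$ then selects $g_i$ with conditional probability at least $1/2$, whatever $r$ is. Its expected excess risk tends to infinity with $r$.

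*It must have some information on $Q$.* Let $\mathcal X$ be a single point, let $G=\{0,1\}$, and let $N\ge2$. When $Y=1$ almost surely, $\rho=0$. A rule that attains $C\rho$ for all $Q$ must therefore predict 1 on a sample of ones. Now move mass $1/N$ to a point $y>0$ close to zero. The excess risk is at least $(1-1/N)^N(1/y-1)/N-1$, which is unbounded as $y\to0$, whereas $\rho\le1$.
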